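# An Instance-Optimal Robust PTAS for Machine Covering and Packing, up to a Factor Polynomial in 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive at and depart from a system of identical machines, and a schedule with nearly optimal minimum load, or nearly optimal makespan, has to be kept at all times. Moving a job costs its size. Skutella and Verschae achieve competitive ratio $1+\varepsilon$ at a cost of $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}V$, where $V$ is the total size of all arrivals and departures. An exponential factor is unavoidable in the worst case.

We show that it need only be paid on inputs that require it. For every $\alpha\in[1,2]$ we give a randomized $(1+\varepsilon)\alpha$-competitive algorithm whose expected cost, on every input fixed in advance, is $\mathrm{poly}(1/\varepsilon)\cdot(V+\mathrm{OFF}_\alpha)$. Here $\mathrm{OFF}_\alpha$ is the least cost of keeping $\alpha$-approximate schedules when the whole input is known. Moreover, the cost never exceeds $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}V$. Randomization is necessary: already for $\alpha=1$, deterministic algorithms lose a factor $2^{\Omega(\varepsilon^{-1/4})}$ against $V+\mathrm{OFF}_\alpha$. The main tool is an online algorithm for chasing the solutions of an integer program with changing right-hand side.

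KEY WORDS: scheduling, reassignment costs, competitive recourse, convex body chasing, integer programming

## 1 Introduction

A schedule assigns jobs with sizes $p_j>0$ to $m$ identical machines. The load of a machine is the total size of its jobs. In *machine covering* the smallest load is to be maximized, and in the *minimum makespan* (or machine packing) problem the largest load is to be minimized. A schedule is $\alpha$-approximate if its minimum load is at least $\mathrm{OPT}/\alpha$, respectively if its makespan is at most $\alpha\,\mathrm{OPT}$. We write $p(J)$ for the total size of a job set $J$.

**Proportional reassignment cost.** The input is a sequence of *updates* that starts from the empty set. Each update is the arrival or the departure of a job, and $V$ denotes the total size of all updates. A *strategy* specifies a schedule after each update and pays $p_j$ whenever job $j$ changes its machine. Its *reassignment factor* is its cost divided by $V$. An online algorithm is $\alpha$-competitive if all its schedules are $\alpha$-approximate.

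For a given input, let $\mathrm{OFF}_\alpha$ be the least cost of a strategy whose schedules are all $\alpha$-approximate. This strategy may depend on the entire input. Thus $r^*_\alpha=\mathrm{OFF}_\alpha/V$ is the best reassignment factor that this input admits.

**Related work.** For the makespan, Westbrook [21] and Andrews, Goemans, and Zhang [3] obtained constant competitive ratios with constant reassignment factor. Sanders, Sivadasan, and Skutella [18] reached ratio $1+\varepsilon$ without departures, in the stricter *migration* model where each update pays for its own moves. Gálvez, Soto, and Verschae [14] studied machine covering in that model. For arrivals and departures, Skutella and Verschae [20] gave a robust PTAS for both objectives, with ratio $1+\varepsilon$ and reassignment factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$.

Recently, Deppert, Fischer, Mathwieser, and Verschae [13] proved that the migration factor for the makespan must be $2^{\Omega(1/\varepsilon)}$. If the last job of their instance arrives and departs repeatedly, the same bound follows for the reassignment factor. So worst-case analysis can gain only logarithmic factors in the exponent.

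Bhattacharya, Buchbinder, Levin, and Saranurak [7] measure a dynamic algorithm against the best offline strategy for the same input, under the name *competitive recourse*. They chase a fractional solution and round it. For load balancing this loses a factor $2+\varepsilon$ in the makespan, and a factor polylogarithmic in the instance size in the recourse.

**Our Contribution.** Let $\varepsilon\in(0,1/2]$ and $\alpha\in[1,2]$. For both objectives we give a randomized algorithm that is $(1+\varepsilon)\alpha$-competitive with certainty and runs in expected polynomial time for fixed $\varepsilon$ (Theorems 3 and 4).

(i) On every input fixed in advance, its expected reassignment factor is $O(\varepsilon^{-17})\,(1+r^*_\alpha)$. The factor $O(\varepsilon^{-17})$ does not depend on the number of machines, the number of jobs, or the job sizes.

(ii) Its reassignment factor is always at most $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.

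(iii) For small $\varepsilon$, every deterministic $(1+\varepsilon)$-competitive algorithm has reassignment factor $2^{\Omega(\varepsilon^{-1/4})}(1+r^*_1)$ on some input (Theorem 1). This includes the algorithm of [20].

The main result is (i). By (iii), the algorithm with $\alpha=1$ is exponentially cheaper, on some inputs, than any given deterministic algorithm with the same competitive ratio. Statement (ii) combines the lexicographic solutions of [20] with a recent integer program of Jansen [15]. We do not close the logarithmic gap between its exponent and that of [13].

To prove (i), we describe schedules by an integer program of dimension $\mathrm{poly}(1/\varepsilon)$. Its linear relaxation can be followed by convex body chasing [4,19]. But we have no spare machines with which to round, and (iii) shows that integrality is a real obstacle. One could regard the integer solutions as the states of a metrical task system, but their number grows with $m$. Our structural result is that every integer path can be pulled into a tube of radius $2^{\mathrm{poly}(1/\varepsilon)}$ around any fractional path, with only a polynomial loss in length. The cross-section of this tube has $2^{\mathrm{poly}(1/\varepsilon)}$ integer points, few enough for the polylogarithmic task system algorithms of [9,10].

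**Organization of the paper.** Section 2 proves the lower bound. Section 3 divides time into epochs in which the optimum has a fixed order of magnitude. Section 4 translates between strategies and paths of integer vectors. Section 5, which does not refer to scheduling, shows how to chase integer programs. Section 6 derives the result for machine covering, and Section 7 treats the makespan.

## 2 A lower bound for deterministic algorithms

We first encode sparse integer programs as scheduling instances. As in [13], one large job per machine leaves a gap that can be filled in only a few ways. With $T$ as in the next lemma, call a schedule *perfect* if all loads equal $T$.

**Lemma 1.** *Let $B$ be an integer matrix with $O(k)$ rows and columns, in which each column $e$ has $\ell_1$-norm $n_e\in\{1,2,3\}$. Let $u$ be a positive integer vector and $m=2\sum_e u_e$. There is an integer $T=O(k^4)$ with the following property. For every $b$ such that $Y(b)=\{y\text{ integral}: By=b,\ 0\le y\le u\}$ is nonempty, there is a job set $J(b)$ with integer sizes in $[T/10,T]$, and:*

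*(a) Every perfect schedule of $J(b)$ encodes a vector of $Y(b)$, and every vector of $Y(b)$ is encoded.*

*(b) $J(b')$ arises from $J(b)$ by $4\|b-b'\|_1$ updates.*

*(c) Perfect schedules for $y\in Y(b)$ and $y'\in Y(b')$ differ on at least $\|y-y'\|_\infty$ machines. Given the first, the second can be chosen to differ on $O(\|y-y'\|_1+\|b-b'\|_1)$ machines.*

*Proof.* Introduce a color $e$ for each column, and colors $r^+,r^-$ for each row. By [8], the colors $c$ can be given integers $\beta_c\in[1,Z]$, with $Z=O(k^4)$, such that for each $j\le4$ different multisets of $j$ colors have different sums. Let $T=10^4Z$. A *low* job of color $c$ has size $\gamma_c=1000Z+100\beta_c$. A *high* job is larger by $1$ if $c$ is a row color, and by $n_e$ if $c=e$.

The *pattern* $e^+$ is a multiset of $n_e+1$ colors. It contains $e$ once, $r^+$ exactly $B_{re}$ times if $B_{re}>0$, and $r^-$ exactly $|B_{re}|$ times if $B_{re}<0$. The pattern $e^-$ arises by interchanging $r^+$ and $r^-$ for all $r$. Let
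$$P_r=\sum_{e:B_{re}>0}B_{re}u_e,\qquad N_r=\sum_{e:B_{re}<0}|B_{re}|u_e .$$
The set $J(b)$ consists of:

- for each pattern $e^\pm$, $u_e$ *anchors* of size $T-n_e-\sum_{c\in e^\pm}\gamma_c$;
- for each column $e$, $u_e$ high and $u_e$ low jobs of color $e$;
- for each row $r$, $N_r+b_r$ high and $P_r-b_r$ low jobs of color $r^+$, and the same with high and low interchanged for $r^-$.

Statement (b) is immediate. There are $m$ anchors, all larger than $T/2$, so a perfect schedule has one on each machine. The total size of $j$ colored jobs lies in $(1000jZ,1103jZ]$, and so does the gap left by an anchor whose pattern has $j$ colors. Hence a machine has as many colored jobs as its pattern has colors. Calculating modulo $100$, the surplus of its high jobs is exactly $n_e$. By the choice of the $\beta_c$, its colors are those of the pattern.

So either all row-colored jobs of the machine are high and its job of color $e$ is low, in which case we call it *on*, or the reverse holds. Let $y_e$ be the number of machines with pattern $e^+$ that are on. Counting color $e$ shows that $u_e-y_e$ machines with pattern $e^-$ are on. The schedule then uses $N_r+(By)_r$ high jobs of color $r^+$ and $P_r-(By)_r$ high jobs of color $r^-$. This matches the supply exactly when $By=b$, which proves (a).

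The first part of (c) follows from the definition of $y$. For the second, switch $|y_e-y'_e|$ machines of each pattern $e^\pm$ on or off. Refill only these and the machines that lose a job. ∎

We apply the lemma to a doubling chain, a standard source of exponential sensitivity [6]. The averaging argument below is that of Manasse, McGeoch, and Sleator [17].

**Theorem 1.** *For every sufficiently small $\varepsilon$ there is an $m$ such that, for either objective, every deterministic $(1+\varepsilon)$-competitive algorithm pays at least $2^{\Omega(\varepsilon^{-1/4})}(V+\mathrm{OFF}_1)$ on some input.*

*Proof.* Identify $\{0,1\}^k$ with $\{0,\dots,2^k-1\}$, most significant bit first. For $w\in\{0,1\}^k$, consider binary variables $s_i,a_i,a'_i$ for $i\le k$ and integers $0\le x_i\le2^i$ for $i\le2k$, subject to
$$x_i=2x_{i-1}+s_i,\quad a_i\le s_i,\quad a_i\le1-w_i,\quad a'_i\le1-s_i,\quad a'_i\le w_i,\quad \sum_i(a_i+a'_i)=1 .$$
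Here $x_0=0$, and $s_i=0$ for $i>k$. With binary slack variables, this system has the form required by Lemma 1, and $w$ occurs only on the right-hand side. Write $J(w)$ for the job set, and call $s$ the *state* of a solution.

State $s$ is possible exactly when $s\ne w$. We have $x_i=\lfloor2^{i-k}s\rfloor$. Hence solutions with states $s,s'$ have $\ell_\infty$-distance at least $2^k|s-s'|$ and $\ell_1$-distance $O(2^k|s-s'|+k)$. Choose $k=\Theta(\varepsilon^{-1/4})$ with $T<1/\varepsilon$. Then every $(1+\varepsilon)$-approximate schedule of $J(w)$ is perfect.

Round $0$ builds $J(w_0)$ for an arbitrary $w_0$. For $t\ge1$, let $w_t$ be the state of the algorithm after round $t-1$. Round $t$ turns $J(w_{t-1})$ into $J(w_t)$ by $O(k)$ updates. Let $\delta_t=|w_{t+1}-w_t|\ge1$. Each move or update affects at most two machines, so by Lemma 1(c) the algorithm pays $\Omega(T2^k\delta_t)$ in round $t$.

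In each round, let the arrivals come first for covering, and the departures first for the makespan. Since $m\ge4^k$, the total size stays strictly between $m(T-1)$ and $m(T+1)$. Hence $\mathrm{OPT}=T$ throughout the round. A strategy remains optimal if it changes from one perfect schedule to the next in the middle of the round.

Consider $2^k-1$ such strategies, which after round $t$ occupy all states other than $w_t$. In round $t$, the one in state $w_t$ changes to $w_{t-1}$, and the others keep their states. Their average cost in this round is $O(T(\delta_{t-1}+k))$.

After $n$ rounds, let $\Lambda=\delta_1+\dots+\delta_n\ge n$. The algorithm has paid $\Omega(T2^k\Lambda)$, while $V+\mathrm{OFF}_1$ is $O(Tk\Lambda)$ plus a term independent of $n$. For large $n$ the ratio is $\Omega(2^k/k)$. ∎

## 3 A stable scale for the optimum value

Until Section 7, the objective is machine covering. For a job set $J$, let $L$ consist of its $m$ largest jobs, or of all jobs if there are fewer. Let $R=p(J\setminus L)$. If $R=0$, it is optimal to give each job its own machine. Otherwise define $A$ by
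$$\sum_{j\in L}(A-p_j)^+=R .$$
All jobs outside $L$ are smaller than $A$. This number is the stable average of [2,20].

**Lemma 2.** *Let $R>0$. The jobs of $J$ of size at most $A/2$ have total size at most $2R$. If $p(J\triangle J')<R/2$, then $A/4\le\mathrm{OPT}(J')<2A$, and $J'$ has fewer than $m$ jobs of size at least $2A$.*

*Proof.* The first claim holds because $p_j\le A-p_j$ when $p_j\le A/2$. Define
$$\varphi_J(x)=\sum_{j\in J}\min(p_j,x)-mx=\sum_{j\notin L}\min(p_j,x)-\sum_{j\in L}(x-p_j)^+ .$$
Then $\varphi_J(2A)\le R-2R=-R$. Also $\varphi_J(A/2)\ge R/2$. Indeed, if all jobs of $L$ have size at least $A/2$, the first sum on the right is at least $R/2$ and the second vanishes. Otherwise the first equals $R$ and the second is at most $R/2$.

Therefore $\varphi_{J'}(2A)<0<\varphi_{J'}(A/2)$. The left inequality gives both upper bounds. For the lower bound, truncate all sizes at $A/2$. Let each job of size at least $A/4$ form a group, and greedily collect the others into groups of size in $[A/4,A/2)$. Less than $A/4$ is left over and the truncated total exceeds $mA/2$. So there are at least $m$ groups. ∎

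**Epochs.** An epoch starts right after an update, and $R$ and $A$ refer to the job set at that time. It includes all later times at which the updates since its start have total size less than $R/2$. The next update starts a new epoch. Charging each epoch but the last to these updates, we see that the values $R$ sum to at most $3V$. We write $v$ for the total size of the updates inside an epoch.

The *excess* of a schedule is the total size that remains when the largest job of each machine is deleted.

**Lemma 3.** *Suppose that in each epoch we can start from a schedule of excess $O(qR)$, where $q\ge1$, and that the costs inside the epochs sum to $C$. Then the epochs can be joined online at total cost $2C+O(qV)$.*

*Proof.* Take two schedules of the same job set. The jobs that are the largest on their machine in both define a partial matching of machines. After relabeling the machines of the second schedule accordingly, the transition costs at most the sum of the two excesses.

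An arrival or a move raises the excess by at most the size of the job, and a departure does not raise it. So all transitions together cost at most $C+V$ plus twice the sum of the initial excesses. ∎

Fix an epoch with $R>0$. Let $q=\Theta(1/\varepsilon)$ be a sufficiently large power of two, and scale the sizes so that $A=q^2/16$. Since $\mathrm{OPT}\ge q^2/64$, additive errors of $O(q)$ cost only a factor $1+\varepsilon$.

**Checkpoints.** The start of the epoch is checkpoint $0$. The next checkpoint is always the first time at which the job set differs from that of the previous checkpoint by total size at least $q$. Let the checkpoints be $0,\dots,\tau$, so that $\tau\le v/q$.

Between checkpoints we put new jobs on machine 1 and move nothing. This changes the loads and OPT by less than $q$. Placing these jobs properly at the next checkpoint costs at most $v$ in total. Conversely, restricting a strategy to the checkpoints does not increase its cost. We may therefore consider checkpoints only.

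**Small jobs.** A job is *tiny* if $p_j<q$ and *huge* if $p_j\ge2A$. Let $h<m$ be the number of huge jobs. If the tiny jobs have total size $s$, we represent them by $\lfloor s/q\rfloor$ *grains* of size $q$. The *items* are the grains and the jobs that are neither tiny nor huge. During the epoch, $O(v/q)$ items and huge jobs appear or disappear. The next lemma converts between tiny jobs and grains, in either direction.

**Lemma 4.** *Consider a changing set of pieces of size at most $q$, and changing targets $d_1,\dots,d_m\ge0$ whose sum is always within $q$ of the total size of the pieces. We can assign the pieces online so that each machine $i$ has load within $2q$ of $d_i$. The total size moved is at most the sum of the initial targets, the size of the initial pieces, the total variation of the targets, and the size of the pieces that appear or disappear.*

*Proof.* Let $e_i$ be the load of machine $i$ minus $d_i$, and let $\Phi=\sum_i(|e_i|-q)^+$. While some $e_i>2q$, there is an $i'$ with $e_{i'}<0$, and we move a piece from $i$ to $i'$. Afterwards, while some $e_i<-2q$, there is an $i'$ with $e_{i'}>0$, and we move a piece from $i'$ to $i$.

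In neither loop does a recipient become a donor, so each piece moves at most twice per step. Every move lowers $\Phi$ by at least the size of the piece. The quantities in the statement bound the initial value of $\Phi$ and its total increase. ∎

## 4 Strategies as paths of integer vectors

The *length* of a sequence $y=(y_0,\dots,y_\tau)$ of vectors is $\mathrm{len}(y)=\sum_t\|y_t-y_{t-1}\|_1$.

### 4.1 A compact description of schedules

We use the merge formulation of Jansen [15], which builds on Berndt, Deppert, Jansen, and Rohwedder [5]. Let
$$F=\{i2^k:\ i,k\in\mathbb Z,\ q\le i<2q,\ 1\le2^k\le q/2\}\cup\{q^2\}.$$
For $x\in[q,q^2]$, let $[x]$ be $x$ rounded down to $F$. The error is at most $\min(x/q,\,q/2)$. Let $n_a$ be the number of items of rounded size $a$. There are three kinds of operations:

- a *merge* consumes $a,a'\in F$ with $a+a'\le q^2$ and produces $[a+a']$;
- an *output* of value $a\in F$ consumes $a$;
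- a *discard* of value $a\in F$ consumes $a$.

A *solution* is a nonnegative integer vector $y$ of multiplicities of operations that satisfies two conditions. It has $m-h$ outputs, and for each $a\in F$ consumption minus production equals $n_a$. At checkpoint $t$ we write this system as $My=b_t$.

The matrix $M$ has $O(q\log q)$ rows and $d=O(q^2\log^2q)$ columns. Each column has $\ell_1$-norm at most $3$. By Hadamard's inequality, all subdeterminants are at most $\Delta=2^{O(q\log q)}$ in absolute value. Let $\mathrm{val}(y)$ be the minimum of $2A$ and the smallest value of an output of $y$.

Given a solution, link the items and the results of merges bijectively to inputs of operations, respecting values. The result of a merge exceeds both inputs, so we obtain a forest. Its leaves are the items, and its roots are the outputs and discards. A tree with $\ell$ leaves has root value at least $\ell q/2$, so $\ell\le2q$. The total size of its items is at least the root value, and at most $q^2+2\ell\cdot q/2\le3q^2$.

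### 4.2 Translating in both directions

**Lemma 5.** *Given solutions $y_0,\dots,y_\tau$ online, we can maintain schedules of minimum load at least $\mathrm{val}(y_t)-2q$ at cost $O(q^2\,\mathrm{len}(y)+qv+R)$. The first schedule has excess $O(qR)$. Moreover, any two solutions at checkpoint $0$ have $\ell_1$-distance $O(R/q)$.*

*Proof.* We maintain a forest for $y_t$. Each machine hosts either one huge job or one output tree. Items in discard trees stay where they are, or go to machine 1 if they are new.

To pass from $y_{t-1}$ to $y_t$, delete the surplus operations and the departed items, and keep all links between surviving nodes. Then add the new nodes and complete the bijections. A tree that loses no node is unchanged. Unchanged output trees and surviving huge jobs keep their machines, and the new ones take the remaining machines.

Only items of destroyed trees move. Over the epoch, $O(\mathrm{len}(y)+v/q)$ trees are destroyed, each of size $O(q^2)$. We place the tiny jobs by Lemma 4, taking as $d_i$ the total size of the grains on machine $i$. By Lemma 2, the initial terms in Lemma 4 are at most $4R$. This proves the bounds on load and cost.

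At checkpoint $0$ there are at most $m+R/q$ jobs that are not tiny, and at most $2R/q$ grains. Summing the equations over $a\in F$ shows that the number of merges and discards equals the number of items minus $m-h$. This is at most $3R/q$. These operations determine the outputs through the same equations, which gives the bound on the distance.

Finally, set aside on each machine its huge job or one item of its output tree. At most $3R/q$ items remain, each smaller than $2A$. The tiny jobs have total size at most $2R$. So the excess is $O(qR)$. ∎

**Lemma 6.** *There is an absolute constant $c$ with the following property. Let $\alpha\in[1,2]$, and let a strategy keep $\alpha$-approximate schedules at cost $C$ during the epoch. Then there are solutions $y^*_t$ with $\mathrm{val}(y^*_t)\ge\mathrm{OPT}_t/\alpha-cq$ and $\mathrm{len}(y^*)=O(C+v+R)$.*

*Proof.* Apply Lemma 4 to the grains, taking as $d_i$ the size of the tiny jobs that the strategy has on machine $i$. These targets have total variation at most $2C+v$. We obtain schedules of the items and huge jobs with minimum load at least $\mathrm{OPT}_t/\alpha-2q>0$. Every item and huge job has size at least $q$. So the number of *events*, meaning their moves, appearances, and disappearances, is $O((C+v+R)/q)$.

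For a machine without a huge job, we build a tree that depends only on its items, following [15]. Select items by decreasing size until none is left or their total size $s$ reaches $2A$. Then $\mathrm{OPT}_t/\alpha-2q\le s<4A$. Rounding these items loses at most $s/q$.

Two values $i2^k$ and $i'2^k$ with $i\equiv i'\pmod2$ merge without error. Perform such merges as long as possible. The remaining values $a_1\le\dots\le a_r$ include at most two for each $k$, so $a_{j+4}\ge2a_j$. Merging them in increasing order loses at most
$$\frac1q\sum_{j\le r}(a_1+\dots+a_j)\le\frac{a_r}q\sum_{l\ge0}(l+1)2^{-\lfloor l/4\rfloor}=O(q).$$

At least $m-h$ machines have no huge job. Let $y^*_t$ output the trees of the first $m-h$ of them and discard all other items. Each event changes the contents of at most two machines, and changes the set of chosen machines in $O(1)$ elements. Since a tree has $O(q)$ nodes, each event contributes $O(q)$ to the length. ∎

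Let $\lambda_t$ be the largest value of a solution at checkpoint $t$. It can be computed with Lenstra's algorithm [16]. Lemma 5, and Lemma 6 with $\alpha=1$, give
$$\mathrm{OPT}_t-cq\le\lambda_t\le\mathrm{OPT}_t+2q.\tag{1}$$

## 5 Chasing the solutions of an integer program

In this section, $M$ is any integer matrix with $d$ columns whose subdeterminants are bounded in absolute value by an integer $\Delta\ge1$. We are given an integer $U\ge1$ and a starting point $y_0\in\{0,\dots,U\}^d$. For $t=1,\dots,\tau$ we receive a polytope with integral data,
$$P_t=\{x: Mx=b_t,\ 0\le x\le u_t\}\subseteq[0,U]^d,$$
such that $Y_t=P_t\cap\mathbb Z^d$ is nonempty. We must choose $y_t\in Y_t$ online. The requests are fixed in advance. Let $L^*$ be the least length of a feasible integer path from $y_0$.

### 5.1 Two known tools

The first tool is Sellke's functional Steiner point [19]; see also [4]. We include the proof for a sampled version.

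**Lemma 7.** *We can choose random points $x_0=y_0$ and $x_t\in P_t$ online with $\mathbb E\,\mathrm{len}(x)\le2dL^*+4d\tau$, solving $U^2$ linear programs per request.*

*Proof.* For $\theta\in[-1,1]^d$ let
$$\omega_t(\theta)=\max\{\langle\theta,z_t\rangle-\mathrm{len}(z_0,\dots,z_t):\ z_0=y_0,\ z_s\in P_s\text{ for }1\le s\le t\}.$$
Let $z_t(\theta)$ be the endpoint of a maximizer. It is a subgradient of $\omega_t$ at $\theta$. Since $\langle\theta,z\rangle\le\|z\|_1$, we have $\omega_t\le\omega_{t-1}$ and $\omega_0-\omega_\tau\le2L^*$.

Let $\theta$ be uniform on $\{-1+2j/U: j=0,\dots,U-1\}^d$, and let $\theta^{i\pm}$ arise by setting coordinate $i$ to $\pm1$. Define
$$\xi_{t,i}=\tfrac12\,\mathbb E\,[\omega_t(\theta^{i+})-\omega_t(\theta^{i-})].$$
Then $\xi_0=y_0$, and monotonicity in $t$ gives $\mathrm{len}(\xi)\le2dL^*$.

If $\theta'$ exceeds $\theta$ by $2/U$ in coordinate $i$, then
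$$z_t(\theta)_i\le\tfrac U2\,(\omega_t(\theta')-\omega_t(\theta))\le z_t(\theta')_i .$$
Averaging along this coordinate shows that $|\mathbb E\,z_t(\theta)_i-\xi_{t,i}|\le1$. Let $x_t\in P_t$ be the mean of $U^2$ independent samples of $z_t(\theta)$. Each coordinate has standard deviation at most $1$. So $\mathbb E\|x_t-\xi_t\|_1\le2d$, and the claim follows. ∎

The second tool is a theorem of Bubeck, Cohen, Lee, and Lee [9]; see also [10]. On every metric space $X$ with $N\ge2$ points, metrical task systems have a randomized online algorithm of expected cost at most $\beta\cdot\mathrm{opt}+c_X$. Here $\beta=O(\log^2N)$, opt is the offline cost, and $c_X$ does not depend on the tasks.

We need only requests of the form "move into this nonempty set". These are a special case: charge twice the diameter for states outside the set, which pays for stepping into the set and back. We also need to remove $c_X$.

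**Lemma 8.** *Let $X$ have integer distances and a starting point $o$. There is a randomized algorithm that serves $\tau$ set requests at expected cost $O(\log^2N)(\mathrm{opt}+\tau)$. Its expected time per request is bounded in terms of $X$.*

*Proof.* Let $H$ be the diameter of $X$. Consider the finite zero-sum game between deterministic online algorithms and sequences of at most $H$ requests, with payoff $\mathrm{cost}-2\beta\,\mathrm{opt}$.

Suppose that its value is $\gamma>0$. Concatenate $n$ independent samples from an optimal mixed strategy of the adversary, each followed by the request $\{o\}$. Let $\mu$ be the expected offline cost of one sample. The expected offline cost of the concatenation is at most $2n\mu$, while every online algorithm pays at least $n(2\beta\mu+\gamma)$ in expectation. For $n>c_X/\gamma$ this contradicts the cited theorem.

So some randomized algorithm pays at most $2\beta\,\mathrm{opt}$ in expectation on all sequences of at most $H$ requests, and linear programming finds one. Run it on blocks of $H$ requests, returning to $o$ between blocks. Each restart adds at most $H$ to the online and to the offline cost. ∎

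### 5.2 Pulling an integer path towards a fractional one

Let $W=\ker M$ and $\kappa=d^2\Delta$. We use the standard conformal decomposition; see [11]. Every $w\in W$ is a nonnegative combination of at most $d$ vectors $g\in W\cap\mathbb Z^d$ with $\|g\|_\infty\le\Delta$, where each nonzero entry $g_i$ has the sign of $w_i$.

The next lemma compresses $W$ into a bounded set without increasing distances and without touching small coordinates. The convex body in its proof resembles the invariant regions of [1,12].

**Lemma 9.** *Let $\rho=\kappa(\kappa+1)^d$. There is a map $\pi:W\to W$ that is $1$-Lipschitz in the Euclidean norm and satisfies $\pi(0)=0$ and $\|\pi(z)\|_2\le\rho$. For all $z\in W$ and all $i$,*
$$z_i>\pi(z)_i\ \Rightarrow\ \pi(z)_i\ge\kappa,\qquad z_i<\pi(z)_i\ \Rightarrow\ \pi(z)_i\le-\kappa .$$

*Proof.* All norms in this proof are Euclidean. For $I\subseteq\{1,\dots,d\}$, let $\Pi_I$ be the orthogonal projection onto $W_I=\{w\in W: w_i=0\text{ for all }i\in I\}$. Let $r_k=\kappa((\kappa+1)^k-1)$. Then $r_0=0$, $r_d<\rho$, and $r_{k+1}-r_k=\kappa(r_k+\kappa)$. Define
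$$Q=\{w\in W:\ \|\Pi_Iw\|^2\le\rho^2-r_{|I|}^2\text{ for all }I\}.$$
This set is closed and convex, and $0$ satisfies all constraints strictly. The constraint for $I=\emptyset$ says $\|w\|\le\rho$. Let $\pi$ be the nearest-point projection onto $Q$. Only the last property remains to be shown.

Let $w\in Q$, and suppose that the constraint for $I$ is tight. Put $k=|I|$ and $w'=\Pi_Iw$. Then $\|w-w'\|^2=\|w\|^2-\|w'\|^2\le r_k^2$. Take $i\notin I$ and $I'=I\cup\{i\}$. Since $W_{I'}\subseteq W_I$,
$$\mathrm{dist}(w',W_{I'})^2=\|w'\|^2-\|\Pi_{I'}w\|^2\ge r_{k+1}^2-r_k^2\ge(r_{k+1}-r_k)^2 .$$

In a conformal decomposition of $w'$, all vectors lie in $W_I$. Those with $g_i\ne0$ have coefficients that sum to at most $|w'_i|$. Dropping them shows that $\mathrm{dist}(w',W_{I'})\le\kappa|w'_i|$. Hence $|w'_i|\ge r_k+\kappa$.

Since $|w_i-w'_i|\le r_k$, we have shown the following for every tight $I$ and every $i$: either $(\Pi_Iw)_i=0$, or $(\Pi_Iw)_i$ has the sign of $w_i$ and $|w_i|\ge\kappa$.

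Now let $w=\pi(z)$. By the Karush–Kuhn–Tucker conditions in the space $W$, the vector $z-w$ is a nonnegative combination of the vectors $\Pi_Iw$ with $I$ tight. The property follows. ∎

**Lemma 10.** *Let $x_t\in P_t$ and $y^*_t\in Y_t$ be paths starting at $y_0$. Then there is a path $y'_t\in Y_t$ starting at $y_0$ with*
$$\|y'_t-x_t\|_\infty\le\rho+2\kappa\quad\text{and}\quad\mathrm{len}(y'-x)\le(4+\sqrt d)\,\mathrm{len}(y^*-x).$$

*Proof.* Let $z_t=y^*_t-x_t\in W$. Divide time into phases, the first of which starts at $0$. A phase that starts at $s$ lasts as long as $\|z_t-z_s\|_1\le\kappa$. The first $t$ that violates this starts the next phase.

For the phase starting at $s$, decompose $z_s-\pi(z_s)$ conformally and round the coefficients down. This gives a vector $g^s\in W\cap\mathbb Z^d$ that lies coordinatewise between $0$ and $z_s-\pi(z_s)$ and satisfies
$$\|z_s-\pi(z_s)-g^s\|_1\le\kappa .\tag{2}$$
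Set $y'_t=y^*_t-g^s$ throughout the phase. Note that $g^0=0$.

The vector $y'_t$ is integral and satisfies $My'_t=b_t$. Suppose that $g^s_i>0$. By Lemma 9, $z_{s,i}-g^s_i\ge\pi(z_s)_i\ge\kappa$. Hence $z_{t,i}-g^s_i\ge0$, which means $x_{t,i}\le y'_{t,i}\le y^*_{t,i}$. The case $g^s_i<0$ is symmetric. So $y'_t$ lies coordinatewise between $x_t$ and $y^*_t$, and therefore $y'_t\in Y_t$.

By (2), $\|z_t-g^s\|_\infty\le\|z_t-z_s\|_1+\|\pi(z_s)\|_2+\kappa\le\rho+2\kappa$.

If $s$ and $s'$ start consecutive phases, then $\|z_s-z_{s'}\|_1>\kappa$. By (2) and the Lipschitz property,
$$\|g^s-g^{s'}\|_1\le(1+\sqrt d)\|z_s-z_{s'}\|_1+2\kappa\le(3+\sqrt d)\|z_s-z_{s'}\|_1 .$$
Summing over the phases and adding $\mathrm{len}(z)$ proves the bound on the length. ∎

The map $\pi$ is used only in the analysis. For the algorithm, let $D=\rho+2\kappa+1$, and let $X=\{-D,\dots,D\}^d$ with the $\ell_1$-metric and starting point $0$.

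CHASE (request $t$)

1. Compute $x_t$ as in Lemma 7.
2. Pass the set $\{\zeta\in X:\lfloor x_t\rfloor+\zeta\in Y_t\}$ to the algorithm of Lemma 8, which uses independent randomness. Let $\zeta_t$ be its answer.
3. Return $y_t=\lfloor x_t\rfloor+\zeta_t$.

**Theorem 2.** *Algorithm CHASE always returns $y_t\in Y_t$. For every request sequence fixed in advance,*
$$\mathbb E\,\mathrm{len}(y)=O\big(d^6\log^2(2d\Delta)\big)\,(L^*+\tau).$$

*Proof.* Condition on the path $x$, and apply Lemma 10 to a shortest integer path $y^*$. The points $y'_t-\lfloor x_t\rfloor$ lie in the sets of Step 2. So these sets are nonempty, and their offline cost is at most $(4+\sqrt d)(L^*+\mathrm{len}(x))+d\tau$.

Furthermore, $\mathrm{len}(y)\le\mathrm{len}(\zeta)+\mathrm{len}(x)+d\tau$ and $\log|X|=O(d^2\log(2d\Delta))$. Apply Lemma 8, and then take the expectation over $x$ using Lemma 7. ∎

## 6 Maintaining schedules dynamically

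We run the following algorithm in each epoch with $R>0$, and join the epochs by Lemma 3.

ROBUST CHASING (checkpoint $t$)

1. Compute $\lambda_t$. Let $Y_t$ be the set of solutions that have no output of value less than $\lambda_t/\alpha-(c+2)q$.
2. If $t=0$, choose any $y_0\in Y_0$. Otherwise obtain $y_t\in Y_t$ from CHASE.
3. Turn $y_t$ into a schedule as in Lemma 5.

For $U$ we take the initial number of items plus $\lceil R/q\rceil+1$. This bounds the number of items, and hence every variable, throughout the epoch. The forbidden outputs get upper bound $0$, and all other variables get upper bound $U$.

**Lemma 11.** *ROBUST CHASING is $(1+\varepsilon)\alpha$-competitive. On every input fixed in advance, its expected cost is $O(\varepsilon^{-17})(V+\mathrm{OFF}_\alpha)$.*

*Proof.* By (1) and Lemma 5, the minimum load is always at least $\mathrm{OPT}/\alpha-O(q)$. This proves the first claim.

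Let $C$ be the cost inside the epoch of a strategy that attains $\mathrm{OFF}_\alpha$, and take $y^*$ from Lemma 6. By (1), $y^*_t\in Y_t$. By Lemma 5, $\|y_0-y^*_0\|_1=O(R/q)$. Hence $L^*+\tau=O(C+v+R)$.

The sets $Y_t$ depend only on the input, so Theorem 2 applies. Together with Lemma 5, it bounds the expected cost in the epoch by
$$O\big(q^2d^6\log^2(2d\Delta)\big)(C+v+R)=O(q^{16}\log^{14}q)(C+v+R).$$
Over all epochs, $C+v+R$ sums to at most $\mathrm{OFF}_\alpha+4V$. Lemma 3 completes the proof. ∎

For the worst case we use lexicographically minimal solutions, as in [20].

**Lemma 12.** *There is a deterministic $(1+\varepsilon)$-competitive algorithm of cost $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}V$.*

*Proof.* Order the variables so that the outputs come first, by increasing value. Let $y_t$ be the lexicographically smallest solution. Then $\mathrm{val}(y_t)=\lambda_t$.

The solution sets are finite, so one linear objective has $y_{t-1}$ and $y_t$ as its unique minimizers at the two checkpoints. The sensitivity theorem of Cook, Gerards, Schrijver, and Tardos [11] says that each minimizer for right-hand side $b$ lies within $\ell_\infty$-distance $d\Delta(\|b-b'\|_\infty+2)$ of a minimizer for $b'$, provided that both exist. Hence $\mathrm{len}(y)=O(d^2\Delta\,v/q)$. Now apply (1) and Lemmas 5 and 3. ∎

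A standard doubling argument gives both guarantees at once.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$ and $\alpha\in[1,2]$. Machine covering with arrivals and departures has a randomized online algorithm with the following properties.*

*(a) All its schedules are $(1+\varepsilon)\alpha$-approximate.*

*(b) On every input fixed in advance, its expected cost is $O(\varepsilon^{-17})(V+\mathrm{OFF}_\alpha)$.*

*(c) Its cost is always at most $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}V$.*

*For rational data, its expected time per update is a function of $\varepsilon$ times a polynomial in $m$ and the length of the input so far.*

*Proof.* Simulate the algorithms of Lemmas 11 and 12. Let $C_i(t)$ be the cost of the $i$-th algorithm up to update $t$, plus the total size of the updates so far. Let $\mu(t)=\min(C_1(t),C_2(t))$.

Follow algorithm $i$ as long as $C_i(t)\le2\mu(t)$. When this fails, adopt the schedule of the other algorithm instead, and follow that one. The switch costs at most the total size of the present jobs, which is at most $\mu(t)$.

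If we leave algorithm $i$ at time $t$ and return at time $t'$, then $\mu(t')=C_i(t')\ge C_i(t)>2\mu(t)$. Each stretch between switches costs at most twice the value of $\mu$ at its end. So the total cost is at most a constant times the final value of $\mu$, which gives (b) and (c).

For the running time, note that $d$ and $X$ depend only on $\varepsilon$. If the epoch starts with $n$ jobs, then $R\le nA$, and so $U=O(nq)$. ∎

## 7 The minimum makespan problem

The makespan allows simpler epochs, but one large job can raise the optimum far above the current scale. We handle such times greedily.

**Theorem 4.** *Theorem 3 also holds for the minimum makespan problem.*

*Proof.* Define epochs as before, now with $R=p(J)$ and $A=R/m$. Lemma 3 remains valid, and the initial excess is at most $R$. Scale so that $A=q^2/16$. During an epoch, the average load lies between $A/2$ and $3A/2$.

*A greedy rule.* Put a new job $j$ on a least loaded machine. If $p_j>2A$, remove the other jobs of that machine and put them, one by one, on least loaded machines. A least loaded machine has load less than $2A$. So the rule costs at most $p_j$, and every machine that receives a job ends up with load at most $4A$ or with a single job.

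Call a time *regular* if all jobs have size at most $4A$. By the greedy rule, $A/2\le\mathrm{OPT}\le4A$ at regular times. At all other times, $\mathrm{OPT}>4A$.

*Regular times.* We simulate the algorithms of Section 6 on the job sets at regular times only, and choose the checkpoints among these times. There are no huge jobs and no discards. All rounding is upwards. An additional output of value $0$ consumes nothing and stands for an idle machine. Now $\mathrm{val}(y)$ is the largest value of an output, and $\lambda_t$ is the minimum of $\mathrm{val}$.

In Lemma 5, the items of a tree now have total size at most the root value. So the makespan is at most $\mathrm{val}(y_t)+2q$, with the same bound on the cost. The total size of all jobs is $O(R)$ and $m=R/A$, so all solutions have $\ell_1$-norm $O(R/q)$.

In Lemma 6, we merge all items of each machine. Their total size is at most $8A+2q$, and at most $10A$ after rounding. There are $O(\log q)$ inexact merges, which raise the partial sums by a factor $(1+1/q)^{O(\log q)}\le3/2$. Hence all values stay below $q^2$, and the total error is again $O(q)$. We obtain $\mathrm{val}(y^*_t)\le\alpha\,\mathrm{OPT}_t+cq$, with the same bound on the length.

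It follows that $\mathrm{OPT}_t-2q\le\lambda_t\le\mathrm{OPT}_t+cq$. Let $Y_t$ forbid the outputs of value more than $\alpha\lambda_t+(c+4)q$. Then $y^*_t\in Y_t$, and the proof of Lemma 11 applies. The proof of Lemma 12 applies with the outputs ordered by decreasing value.

*Other times.* We continue from the schedule of the last regular time, and insert arriving jobs by the greedy rule. Every machine has load at most $4(1+\varepsilon)\alpha A$ or holds a single job. So the schedule is $(1+\varepsilon)\alpha$-approximate.

At the next regular time, we undo the greedy moves and adopt the schedule of the simulation. This adds $O(v)$ to the cost of the epoch. If the epoch does not start at a regular time, we build its first schedule greedily and pay $O(R)$ at the first regular time.

The two resulting algorithms are combined as in the proof of Theorem 3. ∎

## References

1. R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, C. Tresser. Convex dynamics and applications. arXiv:math/0402115.
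2. N. Alon, Y. Azar, G. J. Woeginger, T. Yadid. Approximation schemes for scheduling on parallel machines. *J. Scheduling* 1, 1998.
3. M. Andrews, M. X. Goemans, L. Zhang. Improved bounds for on-line load balancing. *Algorithmica* 23, 1999.
4. C. J. Argue, A. Gupta, G. Guruganesh, Z. Tang. Chasing convex bodies with linear competitive ratio. SODA 2020.
5. S. Berndt, M. A. Deppert, K. Jansen, L. Rohwedder. Load balancing: the long road from theory to practice. ALENEX 2022.
6. S. Berndt, K. Jansen, A. Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. arXiv:2010.09255.
7. S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS 2023; arXiv:2304.01889.
8. R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.* 37, 1962.
9. S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA 2019.
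10. C. Coester, J. R. Lee. Pure entropic regularization for metrical task systems. *Theory of Computing* 18(23), 2022.
11. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming* 34, 1986.
12. G. Craciun. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860.
13. M. A. Deppert, D. Fischer, C. Mathwieser, J. Verschae. An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324.
14. W. Gálvez, J. A. Soto, J. Verschae. Symmetry exploitation for online machine covering with bounded migration. ESA 2018.
15. K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761.
16. H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
17. M. S. Manasse, L. A. McGeoch, D. D. Sleator. Competitive algorithms for server problems. *J. Algorithms* 11, 1990.
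18. P. Sanders, N. Sivadasan, M. Skutella. Online scheduling with bounded migration. *Math. Oper. Res.* 34, 2009.
19. M. Sellke. Chasing convex bodies optimally. SODA 2020.
20. M. Skutella, J. Verschae. A robust PTAS for machine covering and packing. ESA 2010. Journal version in *Math. Oper. Res.* 41, 2016.
21. J. Westbrook. Load balancing for response time. *J. Algorithms* 35, 2000.
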